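\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathbb F}
\newcommand{\U}{\mathbf U}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Greedy tensor algorithms for the $p$-Laplacian]{Greedy Tensor Algorithms with Nearly Optimal Steps Can Fail for the $p$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the greedy algorithm without updates, or progressive Proper Generalized Decomposition, for the Dirichlet problem of the $p$-Laplacian on $(0,1)^d$ with $p>2$. For $d\ge\lceil p\rceil^2$ we construct a right-hand side in $W^{-1,p'}$ and a sequence of rank-one corrections whose $m$-th term achieves a fraction $t_m\to1$ of the best possible decrease of the energy, although the energies do not converge to the minimum. For every $d\ge3$ and every Tucker format of bounded rank, the same happens with some fixed fraction $t>0$. Neither the functional nor the dictionary is modified, and both the orthotropic and the isotropic operator are covered. In contrast, under the usual assumptions of Lipschitz derivative and quadratic ellipticity, every fixed fraction gives convergence. The case of exactly optimal corrections is not decided here.
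\end{abstract}

\maketitle

\section{Introduction}

The progressive Proper Generalized Decomposition (PGD) approximates the minimizer $u^*$ of a convex functional $\E$ on a Banach space $\X$ by adding one tensor of low rank at a time. Given a dictionary $\D\subset\X$, that is, a symmetric cone with dense span, the algorithm reads:
\begin{enumerate}
\item $u_0=0$;
\item for $m\ge1$, $u_m=u_{m-1}+z_m$, where $z_m$ minimizes $\E(u_{m-1}+\cdot)$ over $\D$.
\end{enumerate}
Its convergence was proved for the Poisson problem in \cite{LLM}, for strongly convex functionals on Hilbert spaces in \cite{CEL}, and in reflexive Banach spaces by Falc\'o and Nouy \cite{FN} and by Bern\'a and Falc\'o \cite{BF}. These proofs, which go back to Jones \cite{Jones}, use that $\E'$ is Lipschitz on bounded sets and that
\begin{equation}\label{ell}
\langle\E'(u)-\E'(v),u-v\rangle\ge\alpha\|u-v\|^s
\end{equation}
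with $s\le2$. Together, the two conditions force $s=2$ \cite[Lemma 2.5]{BBF}.

The model problem of \cite{BF}, already considered in \cite{FN}, is the $p$-Laplacian with $p>2$. On the cube $\Omega=(0,1)^d$ it corresponds to $\X=W_0^{1,p}(\Omega)$ and
\begin{equation}\label{model}
\E(u)=\frac1p\int_\Omega|\nabla u|^p-\langle\varphi,u\rangle,\qquad\varphi\in\X^*.
\end{equation}
Throughout the paper, $|\nabla u|$ may be either the $\ell^p$ norm of the gradient, as in \cite{BF}, or its Euclidean norm. The natural dictionaries are the Tucker sets
$$\M_r=\{z\in V_1\otimes\dots\otimes V_d:\ V_i\subset W_0^{1,p}(0,1),\ \dim V_i\le r\}.$$
The functional \eqref{model} satisfies \eqref{ell} with $s=p$ but not with $s=2$, so the results above do not apply to it. The positive results that we know beyond $s=2$ change the algorithm, by updating earlier terms \cite{FN} or by selecting the direction with the derivative \cite{GK}, or they assume that the dictionary is norming \cite{BBF}. Counterexamples such as \cite{Liv} use a specially built norm and dictionary.

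We show that the method can fail for the model problem itself when the corrections are only nearly optimal. In the spirit of the weak greedy algorithms of Temlyakov \cite{Tem}, we ask that $z_m\in\D$ and
\begin{equation}\label{weak}
\E(u_{m-1})-\E(u_m)\ge t_m\sup_{z\in\D}\big(\E(u_{m-1})-\E(u_{m-1}+z)\big).
\end{equation}
Our objectives, for every $p>2$, are the following.
\begin{enumerate}
\item[(S1)] We construct a path in $L^p$ of three variables, with rank-one increments, which does not tend to zero, but along which corrections of bounded rank can lower $\|\cdot\|_p^p$ only by summable amounts (Theorem \ref{path}).
\item[(S2)] For $d\ge\lceil p\rceil^2$ and $\D=\M_1$, we find $\varphi\in\X^*$ and a sequence satisfying \eqref{weak} with $t_m\to1$ such that
$$\lim_{m\to\infty}\E(u_m)>\E(u^*)$$
(Theorem \ref{main1}).
\item[(S3)] For every $d\ge3$ and $r\ge1$, we obtain the same conclusion for $\D=\M_r$ with some constant $t_m=t>0$ (Theorem \ref{main2}).
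\end{enumerate}
We do not settle the case $t_m\equiv1$.

Three ideas are borrowed from other subjects. Boxes that are disjoint in one half and overlap heavily in the other come from Fefferman's use of Besicovitch sets \cite{Fef}. Moving far at little cost through many almost tangential steps is the principle behind divergent products of projections \cite{KP}. The cancellation of unwanted tensor terms in (S2) is Shamir's secret sharing scheme \cite{Sha}.

Section \ref{sec2} collects definitions and inequalities for tensors. Section \ref{sec3} deals with (S1), and Section \ref{sec4} with (S2) and (S3). Section \ref{sec5} contains final remarks. Three technical proofs are given in Appendix \ref{app}.

\section{Preliminary definitions and results}\label{sec2}

\begin{defn}
A sequence $\{u_m\}$ is \emph{$(t_m)$-greedy over $\D$} if $u_0=0$, $u_m-u_{m-1}\in\D$ and \eqref{weak} holds for all $m\ge1$. If $t_m\equiv t$, we call it \emph{$t$-greedy}.
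\end{defn}

\begin{remark}\label{jones}
This relaxation is harmless in the classical setting. Suppose that $\E'$ is Lipschitz on bounded sets, that \eqref{ell} holds with $s=2$, and that $t_m\ge t>0$. Let $g_m$ be the supremum of $|\langle\E'(u_m),z\rangle|$ over the unit vectors of $\D$. Smoothness gives $\sum g_m^2<\infty$, and ellipticity gives $\|u_{m+1}-u_m\|=O(g_m)$. Hence $|\langle\E'(u_m),u_m\rangle|=O(\sqrt m\,g_m)$ tends to zero along a subsequence, while $\langle\E'(u_m),u^*\rangle\to0$ by density. By convexity, $\E(u_m)\to\E(u^*)$.
\end{remark}

From now on $p>2$, $q'$ is the exponent conjugate to $q$, and $J(a)=|a|^{p-2}a$. The letters $c,C$ denote positive constants depending only on $p,d,r$ (and on $q$ in Lemma \ref{signs}). For real $a,b$,
\begin{equation}\label{taylor}
c\big(|a|^{p-2}b^2+|b|^p\big)\le|a+b|^p-|a|^p-pJ(a)b\le C(|a|+|b|)^{p-2}b^2.
\end{equation}
We also write $\M_r$ for the Tucker set in $L^q$ of a product of $d$ finite measure spaces. Functions in $\M_1$ are called \emph{elementary}, and product sets are called \emph{boxes}. The measure of a set $Y$ is $|Y|$.

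\begin{lem}\label{auer}
Let $1\le q<\infty$. Every $z\in\M_r$ can be written as
$$z=\sum_{k_1,\dots,k_d\le r}c_{k_1\dots k_d}\,f_{1,k_1}\otimes\dots\otimes f_{d,k_d},\qquad\|f_{i,k}\|_q\le1,\quad|c_{k_1\dots k_d}|\le\|z\|_q.$$
Thus a bound by $K\|z\|_q$ for a linear functional on $\M_1$ gives a bound by $r^dK\|z\|_q$ on $\M_r$.
\end{lem}

\begin{proof}
Take Auerbach bases of the spaces $V_i$. Their coordinate functionals extend to unit vectors of $L^{q'}$, whose tensor products are again unit vectors.
\end{proof}

In the rest of this section and in Section \ref{sec3} we take $d=3$. We work on $\Sigma^3$, where $\Sigma=\{-1,1\}^{\mathbb N}$ has the uniform probability. The coordinates of the three copies of $\Sigma$ are called \emph{bits}. Every object that we introduce is built from finitely many new bits. A \emph{tag} is a product $\varepsilon=\varepsilon_1\otimes\varepsilon_2\otimes\varepsilon_3$ of three new bits, one of each variable.

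\begin{defn}
A \emph{sign field of mesh $\tau$} is a function $H=\sum_I\one_I\varepsilon_I$, where the \emph{cells} $I$ form a finite partition of the first copy of $\Sigma$, $|I|\le\tau$, and each cell has its own tag $\varepsilon_I$. The \emph{bits of $H$} are those defining the cells and the tags, and $\mathbb E_H$ is the integral over them.
\end{defn}

\begin{lem}\label{signs}
Let $1<q<\infty$ and let $H$ be a sign field of mesh $\tau$. Assume that $\psi$ depends on the bits of $H$ only through the cell, and that $|\psi|\le\Psi$, where $\Psi$ does not depend on these bits. Then, for elementary $z$,
$$\Big|\int\psi Hz\Big|\le C\tau^{1/q'}\int\Psi\,(\mathbb E_H|z|^q)^{1/q}.$$
In particular, $|\int\psi Hz|\le C\tau^{1/q'}\|\Psi\|_{q'}\|z\|_q$ for $z\in\M_r$.
\end{lem}

\begin{proof}
Fix the other bits and write $z=z_1\otimes z_2\otimes z_3$. We have $|\int\one_I\varepsilon_{I,1}z_1|\le\tau^{1/q'}\|z_1\|_q$. By Khintchine's inequality and duality, $\sum_I|\int\varepsilon_{I,i}z_i|^2\le C\|z_i\|_q^2$ for $i=2,3$. Now sum over $I$ with the Cauchy--Schwarz inequality. The last assertion follows from H\"older's inequality and Lemma \ref{auer}.
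\end{proof}

\begin{lem}\label{paley}
If the characters of $\F_2^k$, $k\ge1$, are ordered lexicographically, the sum of any initial segment has $L^1$ norm at most $k$ for the uniform probability.
\end{lem}

\begin{proof}
An initial segment is a disjoint union of at most $k$ cosets of subgroups, and the sum over a coset has $L^1$ norm one.
\end{proof}

The next lemma says that a tensor of bounded rank cannot avoid many independent linear constraints unless it is strongly concentrated.

\begin{lem}\label{lock}
For $i=1,2,3$, let $y_{i,1},\dots,y_{i,s}$ be independent, uniformly distributed $\F_2^s$-valued functions on a probability space $X_i$. In $X_1\times X_2\times X_3$ put $B_k=\{y_{1,k}+y_{2,k}+y_{3,k}=0\}$ and $B=\bigcup_{k\le s}B_k$. Then
$$\|z\|_1\le Ce^{-s/200}\|z\|_2+C2^{s/2}\|z\one_B\|_2\qquad\text{for all }z\in\M_r.$$
\end{lem}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

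\section{Almost stationary paths in $L^p$}\label{sec3}

Let $E_k$ denote the integral over all bits of the first variable except the first $k$.

\begin{theorem}\label{path}
Let $p>2$ and $r\ge1$. There are functions $v_0=0,v_1,v_2,\dots$ on $\Sigma^3$, each depending on finitely many bits, and a non-increasing summable sequence $\delta_j>0$, such that:
\begin{enumerate}
\item[(a)] $v_j-v_{j-1}$ is elementary and $\|v_j\|_p^p\le\|v_{j-1}\|_p^p+\delta_j$;
\item[(b)] $\|v_{j-1}+z\|_p^p\ge\|v_{j-1}\|_p^p-\delta_j$ for all $z\in\M_r$;
\item[(c)] $\limsup_j\|v_j\|_p>0$;
\item[(d)] $E_{k_j}v_j=0$ for some integers $k_j\ge0$ with $k_j\to\infty$.
\end{enumerate}
\end{theorem}

Each $v_j$ will be a sum of three parts. The \emph{carrier} holds the energy and becomes more oscillatory at every stage. The other two parts have small norm and act through the weight $|a|^{p-2}$ in \eqref{taylor}. The \emph{ballast} prevents this weight from degenerating. The \emph{lock} is large on a very small set which every efficient correction of the carrier must meet. We remove the lock from one box at a time, and only where the carrier can be changed almost without changing its norm.

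\subsection{The carrier}

Put $\ell_j=\lceil2p\log_2(j+1)\rceil$. At \emph{level} $j\ge1$ we take uniformly distributed $\xi_1,\xi_2,\xi_3\in\F_2^{\ell_j}$, where $\xi_i$ is a function of the $i$-th variable, and we set $\sigma_j=\xi_1+\xi_2+\xi_3$.

A point $\xi$ with $\sigma_j(\xi)=a\ne0$ determines the \emph{cube} $K=\prod_i\{\xi_i,\xi_i+a\}$. Four points of $K$ have $\sigma_j=a$ and form a set $K^+$. The other four have $\sigma_j=0$. The sets $K^+$ partition $\{\sigma_j\ne0\}$, and $\pi_K=\one_{K^+}-\one_{K\setminus K^+}$ is elementary, with factors of mean zero. Give each cube a tag, whose bits also belong to level $j$, and define
$$U_j=\sum_K\varepsilon_K\one_{K^+},\qquad\U_n=U_1\cdots U_n.$$
Since $\sum_j2^{-\ell_j}<1/2$, we have $|\U_n|=1$ on a set of measure at least $1/2$. Moreover, $\U_n=0$ wherever one of $\sigma_1,\dots,\sigma_n$ vanishes.

For $Q=K_1\times\dots\times K_n$, with $K_j$ of level $j$, put $Q^+=\prod K_j^+$ and $\varepsilon_Q=\prod\varepsilon_{K_j}$. Then
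$$\U_n=\sum_Q\varepsilon_Q\one_{Q^+}=\sum_Q\sum_{T\subset\{1,\dots,n\}}2^{-n}\varepsilon_Q\one_Q\prod_{j\in T}\pi_{K_j}=:\sum_{\nu=1}^{M_n}e_\nu.$$
The terms are listed one $Q$ after another and, for each $Q$, in the order of Lemma \ref{paley}. They are elementary and have equal norms. In each of the three variables, their factors are pairwise orthogonal. Hence $\|e_\nu\|_2^2\le1/M_n$. With $\hat e_\nu=e_\nu/\|e_\nu\|_2$, the inequalities of H\"older and Bessel and Lemma \ref{auer} give
\begin{equation}\label{bessel}
\sum_\nu\Big|\int\hat e_\nu z\Big|^{2/3}\le C\|z\|_2^{2/3},\qquad z\in\M_r.
\end{equation}
Note also that $M_n/M_{n-1}=(2^{\ell_n}-1)4^{\ell_n}/2$.

\subsection{Adding one level}

For $a\in\F_2^k$ let $\mathsf r_k(a)=\sum_{i=1}^k(-1)^{a_i}2^{-i}$. This is a bijection onto the odd multiples of $2^{-k}$ in $(-1,1)$. For each $n$, with $k=\ell_n$, let $\Gamma$ be a uniformly distributed $k\times2k$ matrix over $\F_2$ depending on the first variable. Let $(x,y)\in\F_2^{2k}\times\F_2^k$ be uniformly distributed and depend on the second variable. Put
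$$P_n=\Gamma x+y,\qquad R_n=\mathsf r_k(P_n).$$
The carrier at the beginning of stage $n$ will be $\U_nR_n$. A \emph{move} $(g,\lambda,Y)$ replaces a function $g$ by $g+\lambda\one_Y$, where $Y$ is a box and $|\lambda|\le1$.

\begin{lem}\label{moves}
There is a non-decreasing sequence $N_n\ge1$, with $\log N_n=O(\log^2n)$, such that the following holds for large $n$. One can pass from $R_n$ to $U_{n+1}R_{n+1}$ by at most $N_n$ moves that do not involve the bits of levels $1,\dots,n$. With $\beta_n=2^{-\ell_n}/N_n$, each move satisfies $|g|\le2$ and
\begin{equation}\label{neutral}
\lambda^2|Y|\le C\beta_n,\qquad\Big|\int_Y\phi(g)z\Big|\le C\beta_n^{1/2}\|z\|_2
\end{equation}
for every elementary $z$ and every odd $1$-Lipschitz function $\phi$ on $[-2,2]$.
\end{lem}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{The ballast and the lock}

Let $\mu_n=n^{-2}$, and let $\tau_n$ be the largest power of two not exceeding $1/(N_nM_n)$. Then
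\begin{equation}\label{par}
\frac{\tau_{n+1}}{\tau_n}\to0,\qquad\log\frac{\tau_n}{\tau_{n+1}}=O(\log^2n),\qquad\frac{n^2\beta_n}{M_n}\le2\mu_n^{p-1}\tau_n.
\end{equation}
Let $s_n=\lfloor\sqrt n/2\rfloor$. Choose $s_n$ disjoint sets $T_k$ of integers in $(n/2,n)$, each with $s_n$ elements, and put
$$B_{n,k}=\{\sigma_j=0\text{ for all }j\in T_k\},\qquad L_n=4^{s_n/(p-2)}\sum_{k\le s_n}\one_{B_{n,k}}.$$
Write $\rho=\rho_n=n^{-p\sqrt n}$. As $n\to\infty$, we have $|B_{n,k}|=\rho^{1+o(1)}$ and $\rho_{n+1}/\rho_n\to1$. The quantities $4^{s_n}$, $N_n$, $1/\mu_n$ and $\tau_n/\tau_{n+1}$ are all $\rho^{-o(1)}$.

Expand each $\one_{B_{n,k}}$ in the characters of $(\sigma_j)_{j\in T_k}$, ordered as in Lemma \ref{paley}. These characters are elementary. This writes $L_n$ as a sum of $\rho^{-1+o(1)}$ elementary \emph{terms}, each of modulus $\rho^{1+o(1)}$. Every partial sum $S$ satisfies
\begin{equation}\label{partial}
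\|S\|_\infty\le\rho^{-o(1)},\qquad\|S\|_1\le\rho^{1-o(1)}.
\end{equation}
Finally, let $\kappa=(1+p')/2$, so that $1<\kappa<p'<2$. Let $\tau_n'$ be the largest power of two not exceeding $\tau_n\rho_n^{-\kappa}$. For large $n$ we have $\tau_{n+1}'\le\tau_n'$, and also $\tau_n'\le\beta_n$ because $M_n\ge2^n$.

\subsection{The path}

Fix a large $n_0$. Stage $n\ge n_0$ starts at
\begin{equation}\label{start}
\U_nR_n+\mu_nH+L_nH',
\end{equation}
where $H$ and $H'$ are sign fields whose cells have measure exactly $\tau_n$ and $\tau_n'$. The three summands are the carrier, the ballast and the lock. We reach a function of the same form, with $n+1$ in place of $n$, by the following elementary steps.

\emph{Phase 1.} Take the moves $(g,\lambda,Y)$ of Lemma \ref{moves} in turn. For each of them, subtract $\one_YL_nH'$, one cell of $H'$ after another and term by term on each cell. Then add $\lambda\one_Ye_\nu$ for $\nu=1,\dots,M_n$. Then put $\one_YL_nH'$ back, again cell by cell and term by term.

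\emph{Phase 2.} Take the cells of $H'$ in turn. Subtract the lock on the cell term by term. Divide the cell into cells of measure $\tau_{n+1}'$, with new tags. On each of these in turn, add $L_{n+1}$ times its tag, term by term.

\emph{Phase 3.} For $\tau=\tau_n,\tau_n/2,\dots,2\tau_{n+1}$, take in turn the cells of $H$, which have measure $\tau$. Subtract the ballast on the cell, halve the cell, and add $\mu_{n+1}$ times a new tag on each half. This takes three steps per cell.

We set $\tau=\tau_n$ in Phases 1 and 2, and $\delta=\mu_n\tau$ in all phases. Call a function on this path \emph{regular} unless it lies strictly inside one of the triples of steps of Phase 3. Every regular function has the form
$$v=w+\mu H+AH'$$
with the following properties.
\begin{enumerate}
\item[(R1)] $w=\U_ng+\lambda\one_Y\sum_{\nu\le\nu_0}e_\nu$ for some $0\le\nu_0\le M_n$, and $|w|\le3$. In Phase 1, $(g,\lambda,Y)$ is the current move. Afterwards $g=U_{n+1}R_{n+1}$ and $Y=\emptyset$.
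\item[(R2)] $H$ has mesh $\tau$, and $\mu\in\{\mu_n,\mu_{n+1}\}$ is constant on its cells. In Phases 1 and 2, $\mu\equiv\mu_n$. The function $w+AH'$ does not depend on the bits of $H$.
\item[(R3)] $H'$ has mesh $\tau_n'$. Let $I_*$ be the cell of measure $\tau_n'$ on which the lock is being changed, or $I_*=\emptyset$ if there is none, as in Phase 3. On each cell outside $I_*$, the function $A$ is one of $L_n$, $\one_{Y^c}L_n$ and $L_{n+1}$, and $Aw=0$.
\item[(R4)] $|A|\le\Lambda$, where $\Lambda$ is a function of $(\sigma_1,\dots,\sigma_n)$ satisfying the bounds \eqref{partial}.
\end{enumerate}
Indeed, $L_n\U_n=L_{n+1}\U_n=0$, and $A=0$ on $Y$ while $0<\nu_0<M_n$. In (R4) one takes $\Lambda=L_n+L_{n+1}+|S|$, where $S$ is the current partial sum.

\begin{prop}\label{key}
If $n_0$ is large enough, every regular function $v$ satisfies
$$\|v+z\|_p^p\ge\|v\|_p^p-C\delta\qquad\text{for all }z\in\M_r.$$
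\end{prop}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{path}}
Assign to each step the number $\delta_j=C\delta$. These numbers do not increase.

Let $v\mapsto v+z$ be a step of Phase 1 or 2. Proposition \ref{key} gives (b). Applying it to $-z$, and \eqref{taylor} to $\pm z$, we also get
$$\|v+z\|_p^p-\|v\|_p^p\le C\delta+C\int(|v|+|z|)^{p-2}z^2.$$
If $z=\lambda\one_Ye_\nu$, then $|v|\le4$ on $Y$, and the integral is at most $C\beta_n/M_n\le C\delta$. If $z$ changes the lock, the integral is at most $\rho^{2-o(1)}\tau_n'\le\delta$, since $\kappa<2$. This proves (a).

In Phase 3, a step has modulus at most $\mu_n\one_I$ with $|I|\le\tau$. Moreover, $|v|\le2+L_{n+1}$, and this bound is independent of $I$ and bounded in $L^p$. So each step changes $\|v\|_p^p$ by at most $C\delta$, which gives (a). Every function of this phase differs from the preceding regular one by at most two steps. Thus (b) follows from Proposition \ref{key} with $r+2$ in place of $r$.

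Since $\kappa>1$, Phases 1 and 2 contain at most
$$N_nM_n+N_n\rho^{-1-o(1)}/\tau_{n+1}'\le2/\tau_n$$
steps. Each value of $\tau$ in Phase 3 takes $3/\tau$ steps. By \eqref{par}, the sum of the $\delta_j$ over stage $n$ is $O(n^{-2}\log^2n)$, which is summable.

The function \eqref{start} with $n=n_0$ is a finite sum of elementary functions of mean zero in the first variable. We reach it from $0$ by adding them one by one, and we assign a large constant $\delta_j$ to these initial steps.

Averaging over the tags of $H$ and $H'$ shows that the norm of \eqref{start} is at least $\|\U_nR_n\|_p\ge c$. This gives (c). Finally, every function of stage $n$ is a sum of terms $\varepsilon h$, where $\varepsilon$ is a tag of level $n$, of $H$ or of $H'$, and $h$ does not depend on the bits of $\varepsilon$. Each tag plays this role in at most two stages. This gives (d). \qed

\section{Greedy sequences that do not converge}\label{sec4}

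We now return to the functional \eqref{model} on $W_0^{1,p}((0,1)^d)$. In the first result the corrections are asymptotically optimal.

\begin{theorem}\label{main1}
Let $p>2$, $d\ge\lceil p\rceil^2$ and $0<t<1$. There exist $\varphi\in\X^*$, numbers $t_m\in[t,1)$ with $t_m\to1$, and a $(t_m)$-greedy sequence $\{u_m\}$ over $\M_1$ such that $\inf_m\E(u_m)>\E(u^*)$.
\end{theorem}

The second result applies from dimension three on. It includes the canonical, tensor train and hierarchical formats of bounded rank, since each of them lies between $\M_1$ and some $\M_r$.

\begin{theorem}\label{main2}
Let $p>2$, $d\ge3$ and $r\ge1$. There exist $t>0$, $\varphi\in\X^*$ and a sequence $\{u_m\}$, which is $t$-greedy over every dictionary $\D$ with $\M_1\subset\D\subset\M_r$, such that $\inf_m\E(u_m)>\E(u^*)$.
\end{theorem}

In both cases no subsequence of $\{u_m\}$ converges to $u^*$ in $\X$. We prove the two theorems together, calling them Case I (where $r=1$) and Case II. We first construct the derivatives $\partial_1u_m$. Each step of the path of Theorem \ref{path} will be a small part of a block of larger steps that lower the energy elsewhere in the cube.

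\subsection{Preparation of the path}

Let $\Omega_0=(0,1/2)$ and $\Omega_1=(1/2,1)$. Apply Theorem \ref{path} with $r+1$ in place of $r$. Realize the bits of the second and third variables by the binary digits of $2x_2$ and $2x_3$. Realize the $k$-th bit of the first variable by digit number $K_k$ of $2x_1$. The integers $K_1<K_2<\cdots$ will be chosen in Section \ref{last}, and no estimate before that depends on them.

The $v_j$ become functions on $\Omega_0^d$, and (a)--(d) remain true. For (b), note that averaging $z$ over the unused digits and over $x_4,\dots,x_d$ preserves $\M_{r+1}$ and does not increase $\|v_{j-1}+z\|_p$. Write $a_j=v_j-v_{j-1}=\bigotimes_ia_{j,i}$.

\begin{lem}
We may assume in addition that $a_{j,i}\in C_c^\infty(\Omega_0)$ for $i\ge2$. Each $a_{j,1}$ still depends on finitely many bits.
\end{lem}

\begin{proof}
Let $S_k$ be a cut-off followed by a mollification, acting on each of $x_2,\dots,x_d$. For $2^{k-1}<j\le2^k$, replace the step $v_{j-1}\mapsto v_j$ by $S_kv_{j-1}\mapsto S_kv_j$.

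For $j=2^k$, write $v_j=\sum_{i\le j}(1-E_{k_j})a_i$, a sum of $2^k$ elementary functions. Pass from $S_kv_j$ to $S_{k+1}v_j$ by changing one factor of one summand at a time. This inserts $(d-1)2^k$ elementary steps, through functions annihilated by $E_{k_j}$.

If the $S_k$ are accurate enough, each new function is within $\delta_{j+1}$ in $L^p$ of the $v_j$ from which it comes. The $v_j$ are bounded in $L^p$, and only bounded $z$ matter in (b). So (a) and (b) hold with $C\delta_j$ for the old steps and with $C\delta_{2^k}$ for the inserted ones. These numbers are non-increasing, and they are summable by Cauchy's condensation test.
\end{proof}

Let $v$ lie on the segment $[v_{j-1},v_j]$ and let $\zeta\in\M_r$. By (a), (b) and convexity, with norms taken on $\Omega_0^d$,
\begin{equation}\label{p1}
\big|\|v\|_p^p-\|v_{j-1}\|_p^p\big|\le\delta_j
\end{equation}
and $\|v+\zeta/2\|_p^p\ge\|v\|_p^p-2\delta_j$. Clarkson's inequality then gives
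\begin{equation}\label{p2}
\|v+\zeta\|_p^p\ge\|v\|_p^p+2^{1-p}\|\zeta\|_p^p-4\delta_j.
\end{equation}
In particular, $\|a_j\|_p^p\le C\delta_j$. We extend all these functions by zero.

Since $j\delta_j\to0$, we can choose $1=j_0<j_1<\cdots$ such that $\sum_j\delta_{\max(j,j_k)}\le2^{-k}$ for $k\ge1$. Let $\Delta_j$ be a large constant times $\sum_k\delta_{\max(j,j_k)}$. Then $\Delta_j$ is non-increasing and summable, and
$$\delta_j\le\alpha_j^{pd}\Delta_j$$
for a sequence $\alpha_j\downarrow0$ with $\alpha_1\le1$ as small as we wish. Put $\eta_j=\Delta_j^{1/(pd)}$, and normalize the factors so that $\|a_{j,i}\|_p\le C\alpha_j\eta_j$.

\subsection{Blocks of descent steps}

Choose disjoint intervals $D_1,D_2,\ldots\subset\Omega_1$. For an interval $D$, let $h_D^i$ be a function of $x_i$ supported in $D$, with $L^p$ norm one. For $i\ge2$ we take it in $C_c^\infty(D)$. For $i=1$ we take a multiple of a Rademacher function on $D$, whose frequency will also be chosen in Section \ref{last}.

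\emph{Case I.} Let $l=\lceil p\rceil$, and let $\F$ be the field with $2^d$ elements. Fix distinct non-zero $\omega_1,\dots,\omega_d\in\F$ and a bijection $\theta:\F\to\{-1,1\}^d$. Divide $D_j$ into intervals $D(j,y)$, $y\in\F$. \emph{Block $j$} consists of the $2^{dl}$ steps
$$\bigotimes_{i=1}^d\Big(2^{-l}a_{j,i}+\theta_i(P(0))\,\eta_j\,h^i_{D(j,P(\omega_i))}\Big),$$
where $P$ runs, in any order, over the polynomials on $\F$ of degree less than $l$. The value $P(0)$ is uniformly distributed and independent of any $l-1$ of the values $P(\omega_i)$. So, when we expand and sum over $P$, all terms with at least one and fewer than $l$ factors $h$ cancel. The sum of the block is therefore $a_j+f_j^*$, where $f_j^*$ is supported on the points of $(\Omega_0\cup D_j)^d$ with at least $l$ coordinates in $D_j$. Let $X_j$ be the box of points of $\Omega$ with no coordinate in $D_1\cup\dots\cup D_{j-1}$.

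\emph{Case II.} Let $\chi$ be smooth and zero near $0$, with $\chi(x+1/2)=-\chi(x)$. Put $b_{j,1}=h^1_{D_j}$ and $b_{j,i}=\chi(2^jx_i)\one_{\Omega_1}(x_i)$ for $i\ge2$, where $\chi$ is normalized so that $\|b_{j,i}\|_p=1$. Let $b_j=\bigotimes_ib_{j,i}$. \emph{Block $j$} consists of the $2^{d-1}$ steps
$$2^{1-d}\bigotimes_{i=1}^d(a_{j,i}+\theta_i\eta_jb_{j,i}),\qquad\theta\in\{-1,1\}^d,\quad\theta_1\cdots\theta_d=1.$$
Their sum is $a_j+f_j^*$, with $f_j^*=\Delta_j^{1/p}b_j$. Let $X_j$ be the box of points of $\Omega$ with $x_1\notin D_1\cup\dots\cup D_{j-1}$.

In both cases the $f_j^*$ have disjoint supports and $\|f_j^*\|_p^p\le C\Delta_j$. Hence $f^*=\sum_jf_j^*$ belongs to $L^p(\Omega)$. It vanishes on $\Omega_0^d$. Starting from $0$, we perform the blocks one after another. Define
$$F_j(f)=\int_{X_j}\Big(\frac1p|f|^p-J(f^*)f\Big).$$

\begin{prop}\label{blocks}
Let $f\mapsto f'$ be a step of block $j$ and let $\zeta\in\M_r$. Then
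$$F_j(f)-F_j(f')\ge(c_0-C\alpha_j)\Delta_j,\qquad F_j(f)-F_j(f+\zeta)\le(C_0+C\alpha_j)\Delta_j.$$
In Case I, $c_0=C_0=1/p'$. In Case II, $c_0,C_0>0$ depend only on $p,d,r$.
\end{prop}

\begin{proof}
We may assume that $\zeta$ vanishes outside $X_j$. Split $X_j$ into $\Omega_0^d$, the box $X'=X_j\cap\Omega_1^d$, and the remainder $X''$. On $\Omega_0^d$ both $f$ and $f'$ lie in $[v_{j-1},v_j]$, so \eqref{p1} and \eqref{p2} apply. On $X''$ they are sums of boundedly many terms, each containing a factor $a_{j,i}$. Hence, for $k\ge j$,
\begin{equation}\label{mixed}
\|f\one_{X''}\|_p+\|f'\one_{X''}\|_p+\|f_k^*\one_{X''}\|_p\le C\alpha_j\Delta_j^{1/p}.
\end{equation}
On $X''$, the functions $f$ and $f'$ vanish on the support of $f_k^*$ for $k\ne j$. Thus $\Omega_0^d$ and $X''$ contribute $O(\alpha_j\Delta_j)$ to $F_j(f)-F_j(f')$.

\emph{Case II.} On $X'$ we have $f=\lambda f_j^*$ with $0\le\lambda\le1$, and this region contributes $(\lambda^p/p-\lambda)\Delta_j$ to $F_j(f)$. The step increases $\lambda$ by $2^{1-d}$ within $[0,1]$, which proves the first inequality.

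For $i=2,3$ the functions $J(b_{k,i})$, $k\ge1$, are orthogonal and uniformly bounded. By Bessel's inequality and Lemma \ref{auer}, $\sum_k|\int J(b_k)g|\le C\|g\|_p$ for $g\in\M_{r+1}$. With $g=(f+\zeta)\one_{X'}$, the contribution of $X'$ to $F_j(f+\zeta)$ is at least
$$\frac1p\|g\|_p^p-C\Delta_j^{1/p'}\|g\|_p\ge-C_0\Delta_j.$$
Since $f^*=0$ on $X''$, the second inequality follows from \eqref{p2} and \eqref{mixed}.

\emph{Case I.} Suppose that some boxes $Y_k$ have pairwise disjoint projections on each of $l$ disjoint groups of coordinates. Since $\zeta$ is elementary and $l\ge p$, H\"older's inequality gives
\begin{equation}\label{holder}
\sum_k\|\zeta\one_{Y_k}\|_p\le\|\zeta\|_p.
\end{equation}
On $X'$, the function $f^*$ is supported on the boxes $\prod_iD(k,P(\omega_i))$, $k\ge j$, and has norm $\Delta_k^{1/p}$ on each of them. Any $l$ sides determine such a box, and $d\ge l^2$. So \eqref{holder} applies to these boxes and to $\zeta\one_{X'}$.

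Let $Z$ be the union of those boxes that correspond to steps already performed. Then $f=f^*$ on $Z$ and $f=0$ on $X'\setminus Z$. The next step adds one box to $Z$ and lowers the integral over $X'$ by exactly $\Delta_j/p'$. This proves the first inequality.

Put $y=\|\zeta\one_{X'\setminus Z}\|_p$. By \eqref{holder}, the norms of $\zeta$ on the boxes outside $Z$ have sum at most $\|\zeta\one_{X'}\|_p-\|\zeta\one_Z\|_p\le y$. Hence $X'$ contributes to $F_j(f+\zeta)-F_j(f)$ at least
\begin{equation}\label{center}
c\|\zeta\one_Z\|_p^p+\frac{y^p}p-\Delta_j^{1/p'}y\ \ge\ -\frac{\Delta_j}{p'}.
\end{equation}
Next, for each set $T$ of $l$ coordinates, apply \eqref{holder} to the boxes $\{x_i\in D_k\text{ for all }i\in T\}$, $k\ge j$. Together with \eqref{mixed}, this shows that $X''$ contributes at least
\begin{equation}\label{rest}
c\|\zeta\one_{X''}\|_p^p-C\alpha_j\Delta_j-C\alpha_j\Delta_j^{1/p'}\|\zeta\|_p.
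\end{equation}
Adding \eqref{p2}, the left side of \eqref{center}, and \eqref{rest}, we see that $F_j(f+\zeta)\le F_j(f)$ forces $\|\zeta\|_p^p\le C\Delta_j$. For such $\zeta$, the same three estimates give the second inequality.
\end{proof}

\subsection{Proof of Theorems \ref{main1} and \ref{main2}}\label{last}

Let $\mathcal If=\int_0^{x_1}f(y,x_2,\dots,x_d)\,dy$. Define $u_m$ as the image under $\mathcal I$ of the sum of the first $m$ steps. The first factor of each step is bounded and has mean zero on $\Omega_0$ and on each $D_k$. Its other factors belong to $C_c^\infty(0,1)$. Hence $u_m-u_{m-1}$ is an elementary function in $\X$.

Let $\epsilon_j>0$ be arbitrary numbers with $\sum\epsilon_j\le1$. We claim that the remaining choices can be made so that
\begin{equation}\label{small}
\|\partial_i\mathcal Ig\|_p\le\epsilon_j\qquad(2\le i\le d)
\end{equation}
whenever $g$ is $v_{j-1}$, $a_j$ or a step of block $j$.

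Indeed, if $g$ depends on $x_1$ only through the bits and $E_kg=0$, then $g$ has mean zero in $x_1$ on all dyadic intervals of length $2^{-K_{k+1}}$. Thus $\|\mathcal Ig\|_\infty\le2^{-K_{k+1}}\|g\|_\infty$. By (d), this applies to $\partial_iv_{j-1}$ and to $a_{j,1}$, with $k=\min(k_{j-1},k_j)$. Since $k_j\to\infty$, each $K_k$ has to satisfy only finitely many lower bounds. The primitives of the functions $h_D^1$ are made small by taking their frequencies large. This proves the claim.

It follows that $u^*=\sum_j\mathcal If_j^*$ converges in $\X$ and that $\partial_1u^*=f^*$. Let $W(\xi)=|\xi|^p/p$, and define
$$\langle\varphi,u\rangle=\int_\Omega W'(\nabla u^*)\cdot\nabla u.$$
The integrand $W(\nabla u)-W'(\nabla u^*)\cdot\nabla u$ of $\E(u)$ is pointwise minimal when $\nabla u=\nabla u^*$. In particular, $u^*$ is the minimizer.

Let $u_{m-1}=\mathcal If$ and $u_m=\mathcal If'$, where $f\mapsto f'$ belongs to block $j$. Outside $X_j$ we have $u_{m-1}=u_m=u^*$, so no correction lowers the integrand there. On $X_j$, by \eqref{small}, the derivatives $\partial_2,\dots,\partial_d$ of these three functions have $L^p$ norm at most $C\sum_{k\ge j}\epsilon_k$.

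For both choices of the norm, $W(\xi)\ge|\xi_1|^p/p$, with equality on the first axis, and $W'(\xi_1,0,\dots,0)=(J(\xi_1),0,\dots,0)$. Moreover, $W'$ is Lipschitz on bounded sets from $L^p$ to $L^{p'}$. The functions $u_m$ and $u^*$, and all $z$ with $\E(u_{m-1}+z)\le\E(u_{m-1})$, lie in a ball of $\X$ that does not depend on $m$ or on the $\epsilon_k$. Therefore, if the $\epsilon_k$ are small enough,
\begin{align*}
\E(u_{m-1})-\E(u_m)&\ge F_j(f)-F_j(f')-\alpha_j\Delta_j,\\
\E(u_{m-1})-\E(u_{m-1}+z)&\le F_j(f)-F_j(f+\partial_1z)+\alpha_j\Delta_j
\end{align*}
for all such $z$. If $z\in\M_r$, then $\partial_1z\in\M_r$. By Proposition \ref{blocks}, \eqref{weak} holds with
$$t_m=\frac{c_0-C\alpha_j}{C_0+C\alpha_j}.$$
Take $\alpha_1$ small. In Case I these numbers lie in $[t,1)$ and tend to one. In Case II they are at least $c_0/(2C_0)$.

Finally, $u^*=0$ on $\Omega_0^d$. So, at the end of block $j$,
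$$\E(u_m)-\E(u^*)\ge\int_{\Omega_0^d}W(\nabla u_m)\ge\frac1p\|v_j\|_p^p.$$
Since $\E(u_m)$ is non-increasing, Theorem \ref{path}(c) gives $\inf_m\E(u_m)>\E(u^*)$. \qed

\section{Conclusions and final remarks}\label{sec5}

For functionals with Lipschitz derivative and quadratic ellipticity, every fixed fraction of the optimal decrease gives convergence over every dictionary (Remark \ref{jones}). This property does not extend to the $p$-Laplacian with $p>2$ over tensors of bounded rank in dimension $d\ge3$. For rank-one tensors and $d\ge\lceil p\rceil^2$, even relative errors tending to zero can destroy convergence. In this range, a convergence theorem for all $\varphi\in\X^*$ that tolerates such errors requires a modified algorithm.

Our corrections are not exact minimizers, and we claim no regularity of $\varphi$ beyond $\varphi\in W^{-1,p'}(\Omega)$. The arguments do not decide the case $t_m\equiv1$, the case of smooth right-hand sides, or the cases $d=2$ and $p<2$.

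\appendix

\section{Proofs of Lemma \ref{lock}, Lemma \ref{moves} and Proposition \ref{key}}\label{app}

\subsubsection*{Proof of Lemma \ref{lock}}
First let $z=z_1\otimes z_2\otimes z_3$ with $z_i\ge0$ and $\int z_i=1$. We may assume that $\|z\|_2\le e^{s/200}$. Let $z_{i,k}$ be the conditional expectation of $z_i$ given $y_{i,k}$. By the subadditivity of entropy and Jensen's inequality,
$$\sum_{i,k}\int z_{i,k}\log z_{i,k}\le\sum_i\int z_i\log z_i\le\log\|z\|_2^2\le\frac s{100}.$$
So, for some $k$, the three non-negative terms with this index are at most $1/100$. Pinsker's inequality $\|h-1\|_1^2\le2\int h\log h$ for probability densities \cite{CT} gives $\|z_{i,k}-1\|_1\le1/6$. Each $y_{i,k}$ is uniformly distributed on $B_k$, and $\prod_iz_{i,k}\ge1-\sum_i|z_{i,k}-1|$. Hence the mean of $z$ on $B_k$ is at least $1/2$. Since $|B_k|=2^{-s}$, we get $\|z\one_B\|_2\ge2^{-s/2-1}$, as required.

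Now let $z\in\M_r$ with $\|z\|_1=1$. By Lemma \ref{auer}, $z=\Phi(f_1,f_2,f_3)$, where $\Phi$ is a trilinear form of norm at most one on $(\mathbb R^r,|\cdot|_1)$ and $f_i:X_i\to\mathbb R^r$ satisfies $\int|f_i|_1\le r$. The function $F=\prod_i|f_i|_1$ is elementary, $|z|\le F$ and $\int F\le r^3$. With $\epsilon=r^{-3}/2$, the set $\{|z|\ge\epsilon F\}$ carries at least half of $\int|z|$.

Divide the unit sphere of $|\cdot|_1$ into at most $C$ sets of diameter at most $\epsilon/6$. The directions of the $f_i$ then divide $\{F>0\}$ into at most $C^3$ boxes, on each of which $|z|/F$ oscillates by at most $\epsilon/2$. One of these boxes, $Y$, satisfies $|z|\ge\epsilon F/2$ on $Y$ and $\int_YF\ge c$. Apply the first part to the elementary function $\frac\epsilon2F\one_Y\le|z|$. \qed

\subsubsection*{Proof of Lemma \ref{moves}}
Say that a move has \emph{weight} $\omega$ if \eqref{neutral} holds with $\omega$ in place of $\beta_n$. Every move with $|g|\le2$ has weight $|Y|$.

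\emph{Changing a pair of values.} Let $P=\Gamma x+y\in\F_2^k$ be $P_n$ or $P_{n+1}$. Let $Z$ be a box that does not depend on $(\Gamma,x,y)$ and on which $g=G(P)$. Suppose that $a\ne b$ and that $|G(a)+G(b)|$ and $|\lambda|$ are at most $C2^{-k}$. We want to add $\lambda$ on $Z\cap\{P\in\{a,b\}\}$.

Choose a basis of $\F_2^k$ whose last vector is $a+b$. In this basis, fix the first $k-1$ rows of $\Gamma$. This divides our set into $2^{2k(k-1)}$ boxes $Y$. On each of them, the last row $\Gamma_k$, the vector $x$ and the last entry $y_k$ are independent and uniformly distributed, and
$$\phi(g)=\lambda_0+\lambda_1(-1)^{\Gamma_k\cdot x+y_k},\qquad|\lambda_0|\le C2^{-k},\quad|\lambda_1|\le2.$$
The bound on $\lambda_0$ holds because $\phi$ is odd. By Parseval's identity, the kernel $(-1)^{\Gamma_k\cdot x}$ has operator norm $2^{-k}$ on $L^2(\F_2^{2k})$. So the move on $Y$ has weight $4^{-k}|Y|$, and the total weight is $2\cdot8^{-k}|Z|$.

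\emph{Rearranging.} Let $G$ be a rearrangement of $\mathsf r_k$, and let $G(b)=G(a)+2^{1-k}$. Choose $e\notin\{a,b\}$ with $|G(e)+G(a)|\le2^{2-k}$. Add $2^{1-k}$ on the pair $\{a,e\}$ and then subtract it on $\{b,e\}$. This exchanges the consecutive values $G(a)$ and $G(b)$. Every permutation of the values is a product of at most $4^k/2$ such exchanges. So on $Z$ we can pass from any rearrangement of $\mathsf r_k$ to any other with total weight at most $2^{1-k}|Z|$.

\emph{The chain of moves.} Put $\ell=\ell_n$. For large $n$, $\ell_{n+1}\in\{\ell,\ell+1\}$. Let $\bar P$ consist of the first $\ell$ entries of $P_{n+1}$. We proceed as follows.
\begin{enumerate}
\item For each value of the bits of $P_{n+1}$, rearrange $\mathsf r_\ell(P_n)$ into $\mathsf r_\ell(P_n+\bar P)$.
\item If $\ell_{n+1}=\ell+1$, then for each value of the bits of $P_n$ add $(-1)^i2^{-\ell-1}$ on each pair $\{(a,i),(a+(1,\dots,1),i)\}$ of values of $P_{n+1}$. The two values of $g$ on such a pair are opposite.
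\item For each value of the bits of $P_n$, the function $g$ is now a rearrangement of $\mathsf r_{\ell_{n+1}}$ evaluated at $P_{n+1}$. Rearrange it into $R_{n+1}$.
\item For each point $\xi$ of level $n+1$ with $\sigma_{n+1}=0$ and each value of the bits of $P_{n+1}$, bring $g$ to zero by one move. The total weight is $2^{-\ell_{n+1}}$.
\item For each other point $\xi$ of level $n+1$, and each value of the three bits of the tag of its cube with product $-1$, rearrange $R_{n+1}$ into $-R_{n+1}$.
\end{enumerate}
The result is $U_{n+1}R_{n+1}$. We have used at most $N^0=2^{C\ell^2}$ moves, of total weight at most $C2^{-\ell}$.

Finally, use new bits of the first variable to divide the box of a move of weight $\omega$ into $2^i$ equal parts, and perform the move on one part at a time. Integrating out the new bits shows that each part has weight $2^{-i}\omega$. Take the least $i\ge0$ with $2^{-i}\omega\le2^{-\ell}/N^0$. The number of moves becomes at most $N^0+2^{\ell+1}N^0\sum\omega\le CN^0=:N_n$, and \eqref{neutral} follows. \qed

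\subsubsection*{Proof of Proposition \ref{key}}
Put
$$\mathcal Q=\int|v|^{p-2}z^2+\|z\|_p^p+\delta.$$
By \eqref{taylor} and Young's inequality, it is enough to prove that
\begin{equation}\label{goal}
\Big|\int J(v)z\Big|\le C\delta^{1/p'}\|z\|_p+C\delta^{1/2}\mathcal Q^{1/2}.
\end{equation}
Let $y=w+AH'$, and let $\phi(a)=\frac12\big(J(a+\mu)+J(a-\mu)\big)$, which is odd in $a$. Then
\begin{equation}\label{split}
J(v)=\psi H+\big(\phi(y)-\phi(w)\big)+\phi(w),
\end{equation}
where $\psi=\frac12\big(J(y+\mu)-J(y-\mu)\big)$.

\emph{Step 1: the ballast controls the $L^2$ norm.} Let $\theta=1$ where $y\ge0$ and $\theta=-1$ elsewhere. Then $|v|\ge\mu_{n+1}$ on $\{H=\theta\}$, and $1=2\cdot\one_{\{H=\theta\}}-\theta H$. Since $z^2\in\M_{r^2}$, Lemma \ref{signs} with $q=p/2$ gives
\begin{equation}\label{L2}
\mu_n^{p-2}\|z\|_2^2\le C\mathcal Q+C(\mu_n^p\tau)^{1-2/p}\|z\|_p^2\le C\mathcal Q.
\end{equation}

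\emph{Step 2: the first term of \eqref{split}.} We have $|\psi|\le C\mu_n(1+\Lambda)^{p-2}$. By (R4), this bound has $L^{p'}$ norm at most $C\mu_n$. By (R2) and Lemma \ref{signs},
$$\Big|\int\psi Hz\Big|\le C\mu_n\tau^{1/p'}\|z\|_p\le C\delta^{1/p'}\|z\|_p.$$

\emph{Step 3: the second term.} It is bounded in modulus by $\rho^{-o(1)}\Lambda$. Outside $I_*$ it equals $\phi(A)H'$, because $Aw=0$ there. Let $z$ be elementary, and put $\bar z=(\mathbb E_{H'}|z|^p)^{1/p}$, which is again elementary. Lemma \ref{signs} outside $I_*$ and H\"older's inequality on $I_*$ give
$$\Big|\int\big(\phi(y)-\phi(w)\big)z\Big|\le\rho^{-o(1)}(\tau_n')^{1/p'}\int\Lambda\bar z.$$
Conditionally on $(\sigma_1,\dots,\sigma_n)$, any two of the three variables are independent and uniformly distributed. By the Cauchy--Schwarz inequality, the conditional mean of $\bar z$ is at most $\|\bar z\|_2\le\|z\|_p$. Hence $\int\Lambda\bar z\le\rho^{1-o(1)}\|z\|_p$. Since $\kappa<p'$ and $\tau_n/\delta\le\rho^{-o(1)}$, we obtain the bound $\delta^{1/p'}\|z\|_p$ for large $n$. Lemma \ref{auer} extends it to $\M_r$, up to a constant.

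\emph{Step 4: expansion of the third term.} By (R1),
$$w=\sum_Q\varepsilon_Q\big(g\one_{Q^+}+\lambda\one_YS_Q\big).$$
Here $S_Q$ is $0$ or $\one_{Q^+}$, except for at most one $Q$, for which it is a partial sum of the expansion of $\one_{Q^+}$. The set $Q\setminus Q^+$ does not meet the support of $\U_n$. So the summands have disjoint supports, and the odd function $\phi$ acts on each of them separately.

On $Q$, the difference $\phi(g\one_{Q^+}+\lambda\one_YS_Q)-\phi(g)\one_{Q^+}$ depends on levels $1,\dots,n$ only through the $n$ independent signs $\pi_{K_j}$. Its modulus is at most $C|\lambda|\one_Y|S_Q|$. By Lemma \ref{paley}, the mean of $|S_Q|$ on $Q$ is at most $n2^{-n}$. Expanding in products of the signs, we obtain
$$\phi(w)=\sum_\nu e_\nu\psi_\nu(\gamma),\qquad|\psi_\nu-\phi(g)|\le Cn|\lambda|\one_Y,$$
where $\gamma$ stands for all the bits outside levels $1,\dots,n$. Put $\zeta_\nu(\gamma)=\int\hat e_\nu z(\cdot,\gamma)$. Then
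\begin{equation}\label{third}
\int\phi(w)z=\|e_1\|_2\sum_\nu\int\psi_\nu\zeta_\nu\,d\gamma,\qquad\|e_1\|_2\le M_n^{-1/2}.
\end{equation}

\emph{Step 5: the part of \eqref{third} with $\gamma\in Y\cup I_*$.} This set is empty in Phase 3, so we may assume that $\tau=\tau_n$ and $\mu\equiv\mu_n$. Let $z$ be elementary. Then each $\zeta_\nu$ is elementary, and Bessel's inequality in each variable gives $\sum_\nu\|\zeta_\nu\|_2\le\|z\|_2$. By \eqref{neutral} on $Y$, and by $|I_*|\le\beta_n$ on $I_*\setminus Y$,
$$\Big|\int_{Y\cup I_*}\psi_\nu\zeta_\nu\,d\gamma\Big|\le Cn\beta_n^{1/2}\|\zeta_\nu\|_2.$$
By Lemma \ref{auer}, \eqref{par} and \eqref{L2}, for every $z\in\M_r$ this part of \eqref{third} has modulus at most
$$Cn(\beta_n/M_n)^{1/2}\|z\|_2\le C\delta^{1/2}\big(\mu_n^{p-2}\|z\|_2^2\big)^{1/2}\le C\delta^{1/2}\mathcal Q^{1/2}.$$

\emph{Step 6: the part with $\gamma\notin Y\cup I_*$.} Fix such a $\gamma$. By (R3), $A=L_{n'}$ with $n'\in\{n,n+1\}$. Put $s=s_{n'}$ and $B=\bigcup_kB_{n',k}$, so that $|v|^{p-2}\ge c4^s$ on $B$. Let
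$$Z(\gamma)^2=\int\big(1+|v(\cdot,\gamma)|^{p-2}\big)z(\cdot,\gamma)^2.$$
The two points of each side of a cube of level $j$ can be labelled by $\F_2$ so that $\sigma_j=0$ exactly when the three labels have sum zero. Therefore Lemma \ref{lock} applies on each box $Q$, with its normalized measure. Since $|\hat e_\nu|=|Q|^{-1/2}\one_Q$, it gives
$$|\zeta_\nu(\gamma)|\le Ce^{-s/200}\|z(\cdot,\gamma)\|_2+C2^{s/2}\|z(\cdot,\gamma)\one_B\|_2\le Ce^{-s/200}Z(\gamma).$$
Combining this with \eqref{bessel},
$$\sum_\nu|\zeta_\nu(\gamma)|\le\max_\nu|\zeta_\nu(\gamma)|^{1/3}\sum_\nu|\zeta_\nu(\gamma)|^{2/3}\le Ce^{-s_n/600}Z(\gamma).$$
Here $|\psi_\nu|\le C$, and $\int Z^2\,d\gamma\le C\mu_n^{2-p}\mathcal Q$ by \eqref{L2}. So this part of \eqref{third} has modulus at most
$$Ce^{-s_n/600}\Big(\frac{\mu_n^{2-p}}{M_n\delta}\Big)^{1/2}\delta^{1/2}\mathcal Q^{1/2}.$$
Since $1/M_n\le2N_n\tau_n$, the quotient is $e^{O(\log^2n)}$ by \eqref{par}, while $s_n\sim\sqrt n/2$. For large $n$ the bound is therefore at most $\delta^{1/2}\mathcal Q^{1/2}$. This proves \eqref{goal}. \qed

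\begin{thebibliography}{99}

\bibitem{BBF} M. Berasategui, P. M. Bern\'a and A. Falc\'o, \emph{Dictionary-restricted first-order descent methods: bounds and convergence rates}, arXiv:2603.12209 (2026).

\bibitem{BF} P. M. Bern\'a and A. Falc\'o, \emph{Universality for non-linear convex variational problems}, arXiv:2208.12549 (2022).

\bibitem{CEL} E. Canc\`es, V. Ehrlacher and T. Leli\`evre, \emph{Convergence of a greedy algorithm for high-dimensional convex nonlinear problems}, Math. Models Methods Appl. Sci. \textbf{21} (2011), 2433--2467.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{FN} A. Falc\'o and A. Nouy, \emph{Proper generalized decomposition for nonlinear convex problems in tensor Banach spaces}, Numer. Math. \textbf{121} (2012), 503--530.

\bibitem{Fef} C. Fefferman, \emph{The multiplier problem for the ball}, Ann. of Math. \textbf{94} (1971), 330--336.

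\bibitem{GK} M. Ganichev and N. J. Kalton, \emph{Convergence of the dual greedy algorithm in Banach spaces}, New York J. Math. \textbf{15} (2009), 73--95.

\bibitem{Jones} L. K. Jones, \emph{On a conjecture of Huber concerning the convergence of projection pursuit regression}, Ann. Statist. \textbf{15} (1987), 880--882.

\bibitem{KP} E. Kopeck\'a and A. Paszkiewicz, \emph{Strange products of projections}, Israel J. Math. \textbf{219} (2017), 271--286.

\bibitem{LLM} C. Le Bris, T. Leli\`evre and Y. Maday, \emph{Results and questions on a nonlinear approximation approach for solving high-dimensional partial differential equations}, Constr. Approx. \textbf{30} (2009), 621--651.

\bibitem{Liv} E. D. Livshits, \emph{Convergence of greedy algorithms in Banach spaces}, Math. Notes \textbf{73} (2003), 342--358.

\bibitem{Sha} A. Shamir, \emph{How to share a secret}, Comm. ACM \textbf{22} (1979), 612--613.

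\bibitem{Tem} V. N. Temlyakov, \emph{Weak greedy algorithms}, Adv. Comput. Math. \textbf{12} (2000), 213--227.

\end{thebibliography}
\end{document}
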